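# The exact order of the iterative cubic spline algorithm for integrated Brownian motion $+\,t^4$, and the best order attainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invelope of integrated Brownian motion $+\,t^4$ is approximated by solving a convex least squares problem on a bounded interval with the iterative cubic spline algorithm. We fix the interval and the boundary values, and count as one step an exact minimization of a chosen function minus the path. Suppose the solution has $N\ge1$ knots. Then, almost surely, the algorithm never terminates, and the logarithm of its error asymptotically doubles every $N$ steps, so that its order is $2^{1/N}$. No adaptive method using such steps has order above $\min\{3^{1/N},2^{1/(N-1)}\}$, even for the value of the solution at zero. A modification of the algorithm attains this order.

*Key words and phrases.* Convex regression, integrated Brownian motion, invelope, oracle lower bound, support reduction.

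## 1. Introduction

Let $W$ be two-sided Brownian motion with $W(0)=0$, and put $X(t)=W(t)+4t^3$ and $Y(t)=\int_0^tX(s)\,ds$. Fix $c>0$ and real numbers $\kappa_\pm$. Let $f$ minimize

$$\phi(g)=\tfrac12\int_{-c}^c g(t)^2\,dt-\int_{-c}^c g(t)\,dX(t)\tag{1.1}$$

over convex functions $g$ with $g(\pm c)=\kappa_\pm$. Groeneboom, Jongbloed and Wellner (2001a) showed that, for $\kappa_\pm=12c^2$ and $c\to\infty$, $f$ converges to the second derivative of the invelope of $Y$. The value of this limit at zero gives the limit law of convex least squares and maximum likelihood estimators (Groeneboom, Jongbloed and Wellner, 2001b).

To compute $f$, the first of these papers introduced the iterative cubic spline algorithm. Each iteration searches for the point where the current spline is furthest below $Y$, makes it a knot, and discards knots as needed to keep the second derivative convex. The authors found it fast: on a fine grid, a solution with four knots took eleven iterations. We ask how fast it is on the Brownian path itself, and how much faster any method can be.

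Groeneboom, Jongbloed and Wellner (2008) proved convergence of a general version, the support reduction algorithm, without a rate. For related exchange methods over measures, eventual linear convergence was proved by Flinth, de Gournay and Weiss (2021), Pieper and Walter (2021) and Bredies, Carioni, Fanzon and Walter (2024). These results rest on smoothness and nondegenerate curvature at the extrema of the function being searched, whereas $Y$ has no second derivative. The exponential lower bounds of De Loera, Haddock and Rademacher (2020) and Disser and Mosis (2026) concern related active set methods on worst-case finite-dimensional inputs. Calvin (2007) gives a lower bound for minimizing a Brownian path from point evaluations, which are much weaker than the searches allowed here. We know of no earlier rate or lower bound for the algorithm on Brownian data.

It turns out that convergence is doubly exponential. Suppose $f$ has $N\ge1$ knots. To reach accuracy $\delta$ as $\delta\downarrow0$, the algorithm needs

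$$(N+o(1))\log_2\log(1/\delta)$$

searches. For the best possible method, the factor $N$ becomes $N-1$ if $N\ge3$, and $N/\log_23$ if $N\le2$. These statements are almost sure and hold for fixed $c$. They count exact searches over a continuum, not arithmetic operations.

The following heuristic explains the exponents. Let $H$ be the second integral of $f$ that touches $Y$ at the knots. Near a knot $\tau$, the gap $H-Y$ behaves like $|t-\tau|^{3/2}$. A tilt of slope $s$ therefore moves its minimizer by about $s^2$, a scaling familiar from Sinai (1992) and Bertoin (1998). Knots misplaced by $d$ cause a slope error of order $d$, so a search relocates one knot to within $d^2$.

A better method can compensate for the slope error that a knot causes at its own location. Two errors remain. The displacements of the other knots get squared. The error $d^{3/2}$ in the height of the path also gets squared, which gives $d^3$. The main work is to prove that neither can be avoided, by design or by accidental cancellation.

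Section 2 states the results and describes the solution near its knots. Section 3 proves the lower bound, and Section 4 treats the two algorithms. Two spline calculations are in the Appendix.

## 2. The Gaussian problem: results and behavior near the knots

Let $I=[-c,c]$ and

$$K(s,t)=\frac{(c+s\wedge t)(c-s\vee t)}{2c},\qquad G(s,t)=\int_IK(s,u)K(u,t)\,du .$$

The function $G(s,t)-|s-t|^3/12$ is a polynomial, so $G$ has Lipschitz second derivatives. Let $H_0$ be the cubic with $H_0(\pm c)=Y(\pm c)$ and $H_0''(\pm c)=\kappa_\pm$, and put $Z=Y-H_0$.

For a finite signed measure $\nu$ on $(-c,c)$, put $H[\nu]=H_0+G\nu$. Its second derivative $H_0''-K\nu$ is convex exactly when $\nu\ge0$. Up to an additive constant, $\phi(H[\nu]'')$ equals

$$\Phi(\nu)=\tfrac12\|\nu\|^2-\langle\nu,Z\rangle,\qquad\text{where } \|\nu\|^2=\langle\nu,G\nu\rangle=\int_I(K\nu)^2 .$$

We use the following facts from Groeneboom, Jongbloed and Wellner (2001a, Lemmas 1 and 2 and the proof of Lemma 2). Almost surely $f=H''$, where $H=H[\mu]$ for a finite measure $\mu\ge0$. The gap $D=H-Y$ satisfies $D'(-c)>0>D'(c)$ and

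$$D\ge0,\qquad\langle\mu,D\rangle=0.\tag{2.1}$$

Let $T$ be the set of zeros of $D$ in $(-c,c)$, and let $N=|T|$. Lemma 1 shows that $N<\infty$ and that $T$ is the set of knots of $f$. If $N=0$, then $H=H_0$ and there is nothing to compute.

**The algorithm.** Start with $\mu_0=0$. At iteration $k$, the measure $\mu_k\ge0$ has finite support $S_k$, and $H_k=H[\mu_k]$ equals $Y$ on $S_k$. Put $f_k=H_k''$. If $H_k\ge Y$, stop. Otherwise let $t_k$ be the smallest minimizer of $H_k-Y$.

Now move linearly from $\mu_k$ toward the signed measure on $S_k\cup\{t_k\}$ whose spline interpolates $Y$ on that set. Whenever a mass falls to zero, delete its point, recompute the target and continue. The measure finally reached is $\mu_{k+1}$.

**General methods.** A *query* is a lower semicontinuous function $Q:I\to(-\infty,\infty]$ that is not identically infinite. Its *answer* is the smallest minimizer $t$ of $Q-Y$, together with $Y(t)$ and $X(t)$. Point evaluations, and searches over grids or subintervals, are special cases.

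A *method* makes queries $Q_0,Q_1,\dots$, with answers at $t_0,t_1,\dots$, and produces estimates $\hat f_0,\hat f_1,\dots$ of $f$. Both $Q_k$ and $\hat f_k$ may depend on $Y(\pm c)$, on the first $k$ answers, and on randomness independent of $W$. We assume that all resulting quantities are measurable. The algorithm is the method with $Q_k=H_k$; if it stops, we let it repeat its last query.

**Theorem 1.** *Almost surely on $\{N\ge1\}$, the iterative cubic spline algorithm never stops. For all large $k$ it has exactly $N$ knots, and each iteration exchanges one of them. If $e_k$ denotes either $\|f_k-f\|_\infty$ or $|f_k(0)-f(0)|$, then*

$$\lim_{k\to\infty}\frac{\log e_{k+N}}{\log e_k}=2,\qquad\text{and hence}\qquad\lim_{k\to\infty}\frac{\log\log(1/e_k)}{k}=\frac{\log2}{N}.$$

Define $\rho_N=\min\{3^{1/N},2^{1/(N-1)}\}$. That is,

$$\rho_1=3,\qquad\rho_2=\sqrt3,\qquad\rho_N=2^{1/(N-1)}\quad(N\ge3).$$

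**Theorem 2.** *For every method, almost surely on $\{N\ge1\}$, the following holds: for every $\rho>\rho_N$,*

$$|\hat f_k(0)-f(0)|\ge\exp(-\rho^k)\quad\text{for all large }k .$$

**Theorem 3.** *There is a method for which, almost surely on $\{N\ge1\}$, the following holds: for every $\rho\in(1,\rho_N)$,*

$$\|\hat f_k-f\|_\infty\le\exp(-\rho^k)\quad\text{for all large }k .$$

We begin the proofs with some identities. For any $C^1$ path, call a finite measure $\mu\ge0$ satisfying (2.1) its *solution*. If $Y$ and $\tilde Y$ agree at $\pm c$ and have solutions $\mu$ and $\tilde\mu$, then

$$\|\tilde\mu-\mu\|^2+\langle\tilde\mu,D\rangle+\langle\mu,\tilde D\rangle=\langle\tilde\mu-\mu,\tilde Y-Y\rangle .\tag{2.2}$$

In particular, solutions are unique. For smooth $\chi$ with compact support in $(-c,c)$, we also have

$$|\langle\nu,\chi\rangle|\le\|\nu\|\,\|\chi''\|_2,\qquad\Phi(\nu)-\Phi(\mu)=\tfrac12\|\nu-\mu\|^2+\langle\nu,D\rangle .\tag{2.3}$$

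Our probability estimates come from local changes of the path. Fix a smooth function $\Psi$ that is positive on $(-5,5)$, zero elsewhere and constant on $[-2,2]$, with $\Psi'<0$ on $[3,4]$ and $\int(\Psi'')^2=1$. For $r=2^{-n}$ and $s\in r\mathbb Z$, call $J=[s-5r,s+5r]$ a *window of scale $r$* if $J\subset(-c,c)\setminus\{0\}$. Put

$$\psi_J(t)=r^{3/2}\,\Psi\Big(\frac{t-s}{r}\Big),\qquad J^0=[s,s+r],\qquad J^1=[s+3r,s+4r].$$

Thus $\psi_J$ is flat around $J^0$ and has slope of exact order $r^{1/2}$ on $J^1$.

The variable $\xi_J=\int\psi_J''\,dW$ is standard normal and independent of $Y-\xi_J\psi_J$. Conditioning on the latter confines $Y$ to a *line* of paths, which differ by multiples of $\psi_J$ and are parametrized by $\xi_J$. Conditioning of this kind is standard for proving uniqueness of Gaussian maximizers; see Kim and Pollard (1990).

**Lemma 1.** *We have $EN<\infty$. Almost surely, $T=\operatorname{supp}\mu$, $0\notin T$, and for every $\tau\in T$,*

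$$D(t)=|t-\tau|^{3/2+o(1)}\quad\text{as }t\to\tau .$$

**Proof.** *The support is finite.* We use the degrees of freedom identity of Meyer and Woodroofe (2000). Since $Z(t)-EZ(t)=-\int K(t,u)\,dW(u)$, the process $Z$ has covariance $G$.

Let $\nu$ minimize $\Phi$ over positive measures on a finite grid in $(-c,c)$, and let $S$ be its support. Then $\nu$ is a Lipschitz function of the grid values of $Z$, and near almost every point it equals $G_{SS}^{-1}Z_S$ on $S$ and zero elsewhere. Gaussian integration by parts gives $E\langle\nu,Z-EZ\rangle=E|S|$.

The function $g=K\nu$ is concave and vanishes at $\pm c$. Hence $\int|g'|=2\|g\|_\infty$, and

$$\tfrac{2c}3\|g\|_\infty^2\le\int g^2=\langle\nu,Z\rangle=\int g'Z'\le2\|g\|_\infty\|Z'\|_\infty .$$

Therefore $E|S|=E\int g'W\le(6/c)\,E\big(\|Z'\|_\infty\|W\|_\infty\big)$, a finite bound that does not depend on the grid.

Let the mesh tend to zero. Rounding $\mu$ to the grid shows that $\Phi(\nu)\to\Phi(\mu)$. By (2.3), $\|\nu-\mu\|\to0$, and each point of $\operatorname{supp}\mu$ is a limit of points of $S$. Fatou's lemma gives $E|\operatorname{supp}\mu|<\infty$.

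*Every zero is a knot.* If $D(0)=0$, then $Y(t)\le O(t^2)$ near zero. This has probability zero, since $\limsup_{t\downarrow0}t^{-3/2}\int_0^tW>0$ by scaling and Blumenthal's law.

If $\mu(J)=0$ and $\zeta>0$, then $\mu$ is also the solution for $Y-\zeta\psi_J$, with gap $D+\zeta\psi_J$. So each line contains at most one path for which $\mu(J)=0$ and $D$ vanishes somewhere in the interior of $J$. There are countably many windows, so $T=\operatorname{supp}\mu$ almost surely.

*Growth of the gap.* The upper bound on $D$ follows from $D(\tau)=D'(\tau)=0$ and the Hölder continuity of $X$. For the lower bound, fix $\eta>0$ and let $J$ have scale $r=2^{-n}$. Define

$$A_J=\{\operatorname{dist}(J,T)\le14r\},\qquad B_J=A_J\cap\Big\{T\cap J=\emptyset,\ \min_{J^0}D\le r^{3/2+\eta},\ |\xi_J|\le n\Big\}.$$

Consider a line that meets $B_J$, and let $x$ be the supremum of $\xi_J$ over its paths in $B_J$. By the preceding paragraph, these values of $\xi_J$ lie in $[x-Cr^\eta,x]$, and every value $\xi_J<x$ gives a path in $A_J$. On $[-n,x]$ the normal density is at most $Cn\,P(\xi_J<x)$. Thus $P(B_J)\le Cnr^\eta P(A_J)$.

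Moreover, $\sum_JP(A_J)\le C\,EN$ and $P(\max_J|\xi_J|>n)\le C2^ne^{-n^2/2}$. By Borel–Cantelli, at all small scales every window that misses $T$ and lies within $14r$ of $T$ has $D>r^{3/2+\eta}$ on $J^0$. Given $t$ close to $T$, apply this with $7r\le\operatorname{dist}(t,T)<14r$ and $t\in J^0$. $\square$

Write $\mu=\sum_{j=1}^Na_j\delta_{\tau_j}$ with $\tau_1<\dots<\tau_N$. Fix $\epsilon\in(0,1/10]$ and put $\eta=\epsilon/100$. Let $\Omega_m$ be the set of paths that have a solution with $N\ge1$ and satisfy the following conditions.

- The points $-c,0,c,\tau_1,\dots,\tau_N$ are at least $1/m$ apart, and $1/m\le a_j\le m$.
- For $s,t\in I$, we have $|X(s)-X(t)|\le m|s-t|^{1/2-\eta}$.
- For $t\in I$, we have $D(t)\ge m^{-1}\min\{\operatorname{dist}(t,T)^{3/2+\eta},\,c-|t|\}$.

By Lemma 1, the sets $\Omega_m$ increase to $\{N\ge1\}$ up to a null set. From now on, constants $C$ and $O(\cdot)$ terms are uniform over $\Omega_m$. On this set,

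$$|D'(t)|\le C|t-\tau_j|^{1/2-\eta},\qquad D(t)\le C|t-\tau_j|^{3/2-\eta}.\tag{2.4}$$

Let $\Pi g=\sum_jg(\tau_j)L_j$ denote interpolation at $T$ from the span of the functions $G(\cdot,\tau_j)$. Define

$$w_j=(1-\Pi)\,\partial_2G(\cdot,\tau_j),\qquad M_{ij}=w_j'(\tau_i).$$

The function $L_j$ is the response of the spline to raising the $j$th knot, and $a_jw_j$ is its response to shifting that knot. The next two lemmas are proved in the Appendix.

**Lemma 2.** *We have $M_{jj}>0$ and $M_{ij}\neq0$ for all $i,j$, and these are smooth functions of $(\tau_1,\dots,\tau_N)$. Once the position of $0$ among the knots is specified, $L_j'(\tau_j)$ and $w_j''(0)$ are rational functions of the knots, and neither vanishes identically.*

By compactness, $|M_{ij}|\ge1/C$ on $\Omega_m$. Write $|g|_*=\|g\|_{C^1}+|g''(0)|$.

**Lemma 3.** *Let $Y\in\Omega_m$, and let $\tilde\mu\ge0$ have bounded total mass and be supported within a sufficiently small distance $h$ of $T$. Put $U=G(\tilde\mu-\mu)$ and $b=\max_j|U(\tau_j)|$.*

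(i) *We have $\|U\|_{C^2}\le C(h+b)$.*

(ii) *If $\tilde\mu=\sum_j\tilde a_j\delta_{\tau_j+h_j}$ with $|h_j|\le h$, then $|\tilde a_j-a_j|\le C(h+b)$ and*
$$\Big|U-\sum_ja_jh_jw_j-\sum_jU(\tau_j)L_j\Big|_*\le Ch(h+b).$$

(iii) *If $H+U=Y$ at some point within distance $h$ of each $\tau_j$, then $b\le Ch^{3/2-\eta}$.*

## 3. Lower bounds for adaptive searches

Throughout this section, $r$ is small in terms of $m$ and $\epsilon$. On $\Omega_m$, integration by parts gives

$$|\xi_J|=\Big|\int\psi_J'''(t)\{W(t)-W(s)\}\,dt\Big|\le Cr^{-\eta}.\tag{3.1}$$

The first lemma shows that an event at a knot is unlikely if a small local change of the path destroys it. The useful feature is that we do not pay for the number of windows, which is of order $1/r$.

**Lemma 4.** *For each window $J$ of scale $r$, let $B_J\subset\Omega_m$ be an event on which $J$ contains a knot. Suppose that any two paths in $B_J$ that differ by $\zeta\psi_J$ have $|\zeta|\le Cr^{\epsilon/10}$. Then*

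$$P\Big(\bigcup_JB_J\Big)\le Cr^{8\eta}.$$

**Proof.** Let $Y\in B_J$ have the knot $\tau_j\in J$. Let $\tilde Y=Y+\zeta\psi_J$ be any path on its line that has a solution and whose parameter satisfies $|\tilde\xi_J|\le1$. We do not assume $\tilde Y\in\Omega_m$. By (3.1), $|\zeta|\le Cr^{-\eta}$.

Choose a smooth $\chi:I\to[0,1]$ that equals one on $J$, is supported within $1/(2m)$ of $\tau_j$, and has $\|\chi''\|_2\le C$. Put $\Delta=\|\tilde\mu-\mu\|$. By (2.3), $|\langle\tilde\mu,\chi\rangle-a_j|\le C\Delta$. So (2.2) gives

$$\Delta^2+\langle\tilde\mu,D\rangle\le Cr^{3/2-\eta}(1+\Delta).$$

It follows that $\Delta^2$ and $\langle\tilde\mu,D\rangle$ are $O(r^{3/2-\eta})$, and that $\langle\tilde\mu,\chi\rangle\ge1/(2m)$. Hence $\tilde Y$ has a knot in the support of $\chi$ at which $D\le Cr^{3/2-\eta}$. By the lower bound on $D$, this knot is within $Cr^{1-2\eta}$ of $J$.

Let $A_J$ be the event that some knot is within that distance of $J$. On almost every line that meets $B_J$, the conditional probability of $A_J$ is at least $P(|\xi_J|\le1)>1/2$, while that of $B_J$ is at most $Cr^{\epsilon/10}$. Therefore

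$$\sum_JP(B_J)\le Cr^{\epsilon/10}\sum_JP(A_J)\le Cr^{\epsilon/10-2\eta}\,EN .\qquad\square$$

To check the hypothesis of Lemma 4, we compare two paths on one line.

**Lemma 5.** *Let $Y$ and $\tilde Y=Y+\zeta\psi_J$ belong to $\Omega_m$, and let both have a knot in $J$. Then they have the same number of knots, and their knots in $J$ have the same index $j$. Put*

$$h_i=\tilde\tau_i-\tau_i,\qquad U=\tilde H-H,\qquad\theta=|h_j|+|\zeta|r^{3/2}.$$

*Then $\theta\le Cr$, $|h_i|\le C\theta^{2-4\eta}$ for $i\ne j$, and*

$$|U-a_jh_jw_j-\zeta\psi_J(\tau_j)L_j|_*\le C\theta^{3/2-\eta},\tag{3.2}$$

$$|U'(\tau_i)-\zeta\psi_J'(\tau_i)|\le C|h_i|^{1/2-\eta}\quad\text{for all }i.\tag{3.3}$$

*In particular,*

$$|U-a_jh_jw_j|_*\le Cr^{3/2-\eta}.\tag{3.4}$$

*Finally, if $\tau_j\in J^1$ and $h_j=O(r^{1+\epsilon/3})$, then $\zeta=O(r^{\epsilon/10})$.*

**Proof.** By (3.1), $|\zeta|\le Cr^{-\eta}$, so the right side of (2.2) is $O(r^{3/2-\eta})$. Every knot of either path is therefore within $Cr^{1-2\eta}$ of a knot of the other. Since knots are $1/m$ apart, this matches them in order. Also $|h_j|\le10r$, so $\theta\le Cr$.

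We have $U=\tilde D-D+\zeta\psi_J$. Applying (2.4) to $\tilde D$ gives (3.3) and

$$U(\tau_i)=\zeta\psi_J(\tau_i)+O(|h_i|^{3/2-\eta}).\tag{3.5}$$

Put $h=\max_i|h_i|$. Lemma 3(i) gives $\|U'\|_\infty\le C(h+|\zeta|r^{3/2})$. For $i\ne j$,

$$m^{-1}|h_i|^{3/2+\eta}\le D(\tilde\tau_i)+\tilde D(\tau_i)=U(\tau_i)-U(\tilde\tau_i)\le|h_i|\,\|U'\|_\infty .$$

Thus $|h_i|\le C(h+|\zeta|r^{3/2})^{2-4\eta}$. Since $h$ is small, this gives $h\le2\theta$ and the stated bound on $h_i$. Lemma 3(ii) and (3.5) now yield (3.2), and (3.4) follows.

If $\tau_j\in J^1$, then (3.3) and $\|U'\|_\infty\le Cr$ give $|\zeta|\le Cr^{-1/2}(r+|h_j|^{1/2-\eta})$. The last assertion follows, because $\epsilon/6-2\eta\ge\epsilon/10$. $\square$

**Lemma 6.** *Almost surely, $L_j'(\tau_j)\ne0$ and $w_j''(0)\ne0$ for all $j$.*

**Proof.** By Lemma 2, it suffices to prove $P(N=n,\ q(\tau_1,\dots,\tau_n)=0)=0$ for every nonzero polynomial $q$. We use induction on the degree, the constant case being trivial.

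Choose $j$ such that $\partial_jq$ is not the zero polynomial. By the induction hypothesis, it is enough to show that

$$B=\Omega_m\cap\{N=n,\ q(\tau)=0,\ |\partial_jq(\tau)|\ge1/m\}$$

is null for every $m$. Put $B_J=B\cap\{\tau_j\in J^1\}$. For two paths of $B_J$ on one line, Lemma 5 gives

$$0=q(\tilde\tau)-q(\tau)=\partial_jq(\tau)\,h_j+O(r^{2-4\eta}).$$

So $h_j=O(r^{2-4\eta})$, and hence $\zeta=O(r^{\epsilon/10})$. Lemma 4 gives $P(B)\le Cr^{8\eta}$, and we let $r\to0$. $\square$

We may therefore add the conditions $|L_j'(\tau_j)|\ge1/m$ and $|w_j''(0)|\ge1/m$ to the definition of $\Omega_m$.

Now fix a method. By conditioning on its auxiliary randomness, we may assume it is deterministic. Define

$$\delta_{j,k}=\min\{e^{-k},\,|t_0-\tau_j|,\dots,|t_{k-1}-\tau_j|\}.$$

This measures how closely the first $k$ searches have approached the $j$th knot.

**Lemma 7.** *Almost surely on $\{N\ge1\}$, no $t_k$ belongs to $T$, and the following hold for every $j$ as $k\to\infty$.*

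(a) $|\hat f_k(0)-f(0)|\ge\delta_{j,k}^{1+o(1)}$.

(b) $|t_k-\tau_i|\ge\delta_{j,k}^{2+o(1)}$ *for every $i\ne j$.*

(c) $|t_k-\tau_j|\ge\delta_{j,k}^{3+o(1)}$.

(d) *If the queries are $C^2$ and $\|Q_k''-f\|_\infty\to0$, then $|t_k-\tau_j|\ge\delta_{j,k}^{2+o(1)}$.*

**Proof.** Call $J$ *fresh at time $k$* if it contains none of $t_0,\dots,t_{k-1}$. Suppose two paths differ by a multiple of $\psi_J$ and $J$ is fresh at time $k$ for both. Then their first $k$ answers agree. Indeed, by induction the queries agree, and each answer is the smallest minimizer over $I\setminus J$, where the paths coincide. In particular, the two paths have the same $Q_k$ and $\hat f_k$.

Fix $k$, $j$ and, in case (b), $i$. We define four families of events $B_J$. Each requires that $Y\in\Omega_m$ and that $J$ is fresh at time $k$, along with the conditions below. In each case we compare two paths of $B_J$ on one line, in the notation of Lemma 5.

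*Case (a): $\tau_j\in J^1$ and $|\hat f_k(0)-f(0)|\le r^{1+\epsilon}$.* The two estimates agree, so $|U''(0)|\le2r^{1+\epsilon}$. Since $|w_j''(0)|\ge1/m$, (3.4) gives $h_j=O(r^{1+\epsilon})$.

*Case (b): $\tau_j\in J^1$ and $|t_k-\tau_i|\le r^{2+\epsilon}$.* Here $t_k\notin J$, so $t_k$ is also the same for both paths. Hence $|h_i|\le2r^{2+\epsilon}$. By (3.3),

$$|U'(\tau_i)|\le Cr^{(2+\epsilon)(1/2-\eta)}\le Cr^{1+\epsilon/3}.$$

Since $|M_{ij}|\ge1/C$, (3.4) gives $h_j=O(r^{1+\epsilon/3})$.

*Case (c): $\tau_j\in J^0$ and $|t_k-\tau_j|\le r^{3+\epsilon}$.* Both answers lie in $[s-2r,s+2r]$, where the paths differ by a constant. So the answers are at the same point, and $|h_j|\le2r^{3+\epsilon}$. Therefore $\theta\le Cr^{3/2-\eta}$. As $\psi_J'(\tau_j)=0$, (3.3) gives $|U'(\tau_j)|\le Cr^{3/2+\epsilon/3}$. On the other hand, (3.2) gives

$$U'(\tau_j)=\zeta r^{3/2}\Psi(0)L_j'(\tau_j)+O(r^2).$$

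Hence $\zeta=O(r^{\epsilon/3})$.

*Case (d): $\tau_j\in J^1$, $|t_k-\tau_j|\le r^{2+\epsilon}$, and $Q_k$ is $C^2$ with $\|Q_k''-f\|_\infty\le\beta$.* Here $\beta>0$ is half a lower bound for $a_jM_{jj}$ on $\Omega_m$. We have $Q_k'(t_k)=X(t_k)$ and $H'(\tau_j)=X(\tau_j)$. Hölder continuity therefore gives

$$|(Q_k-H)'(\tau_j)|\le Cr^{1+\epsilon/3},\qquad\text{and likewise}\qquad|(Q_k-\tilde H)'(\tilde\tau_j)|\le Cr^{1+\epsilon/3}.$$

Since $\|(Q_k-\tilde H)''\|_\infty\le\beta$, subtraction gives $|U'(\tau_j)|\le\beta|h_j|+Cr^{1+\epsilon/3}$. Comparing with (3.4), we get $h_j=O(r^{1+\epsilon/3})$.

By the last assertion of Lemma 5, $\zeta=O(r^{\epsilon/10})$ in all four cases. Lemma 4 now shows that the probability that any of these events occurs at scale $r$, for any indices $i,j$ and any $k\le\log(1/r)$, is at most $Cr^{8\eta}\log(1/r)$. This is summable over dyadic $r$. So almost surely none of them occurs at sufficiently small scales. This holds simultaneously for all $m$ and for a sequence of values of $\epsilon$ tending to zero.

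Suppose $t_0,\dots,t_{k-1}\notin T$. All sufficiently small windows that contain $\tau_j$ are then fresh at time $k$, and case (c) shows that $t_k\ne\tau_j$. By induction, no answer belongs to $T$.

Finally, for large $k$ choose a dyadic $r\in(\delta_{j,k}/20,\ \delta_{j,k}/10]$. Then $k\le\log(1/r)$, and the windows with $\tau_j\in J^0$ or $\tau_j\in J^1$ are fresh at time $k$. This proves (a)–(d). $\square$

**Proof of Theorem 2.** Put $y_{j,k}=\log\log(1/\delta_{j,k})$, so that $y_{j,k}\ge\log k$. For large $k$, the point $t_k$ is within $e^{-k}$ of at most one knot. The passage from $k$ to $k+1$ thus has two stages. First, at most one coordinate $y_i$ is raised, and by Lemma 7(b) and (c) its new value is at most

$$\min\Big\{y_i+\log3,\ \min_{j\ne i}y_j+\log2\Big\}+o(1).\tag{3.6}$$

Second, every coordinate is raised to at least $\log(k+1)$, which changes it by at most $1/k$.

It follows that $\sum_jy_j$ increases by at most $\log3+o(1)$ per step. Hence $N\min_jy_{j,k}\le k\log3+o(k)$.

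For $N\ge2$, consider instead $\Sigma=\sum_jy_j-\min_jy_j$. If $y_i$ is not the unique smallest coordinate, then (3.6) raises it by at most $\log2+o(1)$. If it is, then $\Sigma$ increases only by the excess of its new value over $\min_{j\ne i}y_j$, which is again at most $\log2+o(1)$. Hence $(N-1)\min_jy_{j,k}\le k\log2+o(k)$.

Together these give $\min_jy_{j,k}\le k\log\rho_N+o(k)$. Lemma 7(a) completes the proof. $\square$

## 4. The iterative cubic spline algorithm and its improvement

We now fix a path with $N\ge1$ for which Lemmas 1 and 7 hold. Constants may depend on the path.

**Proof of Theorem 1.** If the algorithm stopped at iteration $k$, we would have $\mu_k=\mu$, and so $T\subset\{t_0,\dots,t_{k-1}\}$. Lemma 7 excludes this.

*Convergence.* Put $v_k=(Y-H_k)(t_k)>0$. During iteration $k$, the spline keeps interpolating $Y$ on the set $S$ of old knots not yet deleted. Let $\lambda$ be the current mass at $t_k$, and let $v$ be the current residual there. Then

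$$\frac{dv}{d\lambda}=-\big\{G(t_k,t_k)-G_{t_kS}\,G_{SS}^{-1}\,G_{St_k}\big\}\in[-G(t_k,t_k),0),\qquad\frac{d\Phi}{d\lambda}=-v .$$

The iteration ends when $v=0$. So $\lambda$ increases throughout, and

$$t_k\in S_{k+1}\subset S_k\cup\{t_k\},\qquad\Phi(\mu_k)-\Phi(\mu_{k+1})\ge\frac{v_k^2}{2G(t_k,t_k)}.$$

Thus $v_k\to0$. Furthermore,

$$\|\mu_k-\mu\|^2=\langle\mu,Y-H_k\rangle-\langle\mu_k,D\rangle\le v_k\sum_ja_j\to0 .$$

Consequently $U_k=H_k-H$ tends to zero in $C^1$, and $|U_k(t)|\le o(1)(c-|t|)$ uniformly in $t$. On $S_k$ we have $D=-U_k$, so the lower bound on $D$ gives

$$d_k:=\max_{u\in S_k}\operatorname{dist}(u,T)\to0 .$$

Call the points of $S_k$ near $\tau_i$ the $i$th *cluster*. By (2.3) its mass tends to $a_i$, so it is nonempty for large $k$. Lemma 3(i) and (iii) give

$$\|U_k\|_{C^2}\le Cd_k .\tag{4.1}$$

*One iteration.* Let $k$ be large and put $g_l=(Y-H_k)(\tau_l)=-U_k(\tau_l)$. By (4.1), each $u$ in the $l$th cluster satisfies $D(u)=g_l+O(d_k^2)$. Lemma 1 then gives $\max_lg_l=d_k^{3/2+o(1)}$.

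Since $t_k\in S_{k+1}$, it lies near some $\tau_i$. Comparing the residuals at $t_k$ and $\tau_i$ gives

$$D(t_k)\le U_k(\tau_i)-U_k(t_k)\le Cd_k|t_k-\tau_i| .$$

By Lemma 1,

$$|t_k-\tau_i|\le d_k^{2+o(1)} .\tag{4.2}$$

In particular $d_{k+1}\le d_k$ and $D(t_k)=O(d_k^2)$. Also $\max_lg_l\le v_k\le g_i+O(d_k^2)$. So every old knot $u$ in the $i$th cluster satisfies

$$D(u)=d_k^{3/2+o(1)},\qquad|u-\tau_i|=d_k^{1+o(1)} .\tag{4.3}$$

If such a $u$ were retained, then (4.1) at time $k+1$ would give $D(u)=D(t_k)+O(d_k^2)=O(d_k^2)$, contradicting (4.3). Thus the iteration *renews* the $i$th cluster, replacing it by the single point $t_k$. The other clusters gain no points.

*The upper bound.* Consider iterations $k,\dots,k+N-1$. If they renew all $N$ clusters, then (4.2) gives

$$d_{k+N}\le d_k^{2+o(1)} .\tag{4.4}$$

Otherwise they renew some cluster twice, at times $l<l'$. Apply (4.3) at time $l'$ with $u=t_l$, and (4.2) at time $l$. This gives $d_{l'}\le d_k^{2+o(1)}$, so (4.4) holds in this case too. In particular, $d_k\le e^{-k}$ for large $k$.

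*The lower bound.* No answer lies in $T$ and $d_k\to0$, so every cluster is renewed infinitely often. Eventually each cluster is therefore a single point. By (4.2) and (4.3), each late renewal moves that point closer to its knot. Hence for large $k$ the current point of the $i$th cluster is at distance exactly $\delta_{i,k}$ from $\tau_i$, and $d_k=\max_i\delta_{i,k}$.

By (4.1), Lemma 7(d) applies. Together with (4.3), it shows that

$$\operatorname{dist}(t_k,T)\ge d_k^{2+o(1)} .$$

Each point of $S_{k+1}$ was inserted at some time $l\le k$, and these times tend to infinity with $k$. Since $d_l\ge d_k$, all $N$ points of $S_{k+1}$ are at distance at least $d_k^{2+o(1)}$ from $T$. At least one of them survives the next $N-1$ iterations. Combining this with (4.4) gives $d_{k+N}=d_k^{2+o(1)}$.

Finally, Lemma 7(a) and (4.1) give

$$d_k^{1+o(1)}\le|f_k(0)-f(0)|\le\|f_k-f\|_\infty\le Cd_k .\qquad\square$$

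The proof has the same outline as the classical analysis of the one-point exchange algorithm for smooth Chebyshev approximation (Powell, 1981, Chapter 9), but the squaring has a different source. There, misplaced points affect the fit only to second order. Here they affect it to first order, and the squaring comes from the roughness of $Y$.

To improve the order, we add curvature to the query. Let $S=\{u_1<\dots<u_n\}\subset(-c,c)$ be a set of points at which $Y$ is known. Let $H_S=H[\nu]$ be the spline with $\nu$ carried by $S$ that interpolates $Y$ on $S$. Denote its masses by $a_i(S)$, and define $M_{ii}(S)$ with $S$ in place of $T$. Let $\varrho$ be one third of the smallest gap in $S\cup\{-c,c\}$.

A *corrected step at $i$* makes the query

$$Q(t)=\begin{cases}H_S(t)+\tfrac12a_i(S)M_{ii}(S)(t-u_i)^2,&|t-u_i|\le\varrho,\\ \infty,&\text{otherwise,}\end{cases}\tag{4.5}$$

and replaces $u_i$ by the answer. For a single knot, this is a quadratic approximation to the iteration of Dinkelbach (1967) for maximizing $Z(t)/\sqrt{G(t,t)}$.

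**Lemma 8.** *Let $|S|=N$, and put $h_j=u_j-\tau_j$ and $h=\max_j|h_j|$. If $h$ is small enough, then $\|H_S''-f\|_\infty\le Ch$, and the answer $t$ of a corrected step at $i$ satisfies*

$$|t-\tau_i|\le C\Big(\max_{j\ne i}|h_j|+h^{3/2-\eta}\Big)^{2-4\eta}.$$

*For $N=1$ the maximum is taken to be zero.*

**Proof.** The masses $a_j(S)$ depend continuously on $S$, so they are positive and bounded for small $h$. Apply Lemma 3 to $U=H_S-H$. It gives $\|U\|_{C^2}\le Ch$ and

$$U'(\tau_i)=\sum_jM_{ij}a_jh_j+O(h^{3/2-\eta}).$$

With Lemma 2, it also gives $a_i(S)M_{ii}(S)=a_iM_{ii}+O(h)$. The quadratic term in (4.5) therefore cancels the summand with $j=i$, and

$$\sigma:=|(Q-H)'(\tau_i)|\le C\Big(\max_{j\ne i}|h_j|+h^{3/2-\eta}\Big).$$

The search interval contains $\tau_i$. On this interval $(Q-H)''\ge-Ch$ and $D(x)\ge|x-\tau_i|^{3/2+\eta}/C$. Since $t$ minimizes $D+(Q-H)$ there,

$$C^{-1}|t-\tau_i|^{3/2+\eta}\le D(t)\le\sigma|t-\tau_i|+Ch|t-\tau_i|^2 .$$

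For small $h$ the last term is absorbed by the left side, and the claim follows. $\square$

**Proof of Theorem 3.** The method runs the iterative cubic spline algorithm on a sparse set of queries and also keeps a working set $S$, initially empty.

- Query number $l^2$ performs iteration $l$ of the algorithm. Then $S$ is overwritten by $S_{l+1}$, unless the two sets have the same size and their corresponding points differ by at most $1/(l+1)$.
- Every other query performs a corrected step on $S$, with $i$ running cyclically. If $S$ is empty, the query is not used.
- The current estimate is $H_S''$.

For large $l$, the proof of Theorem 1 gives $|S_{l+1}|=N$ and $d_{l+1}\le e^{-l}$. So after query $l^2$, the working set has $N$ points and $h\le2/l$. By Lemma 8, the next $2l\ge N$ corrected steps reduce $h$ to at most $(2/l)^{3/2}$. The set is therefore not overwritten at the next comparison. By induction it is never overwritten again, and $h\to0$.

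Let $z_p$ be minus the logarithm of the distance from the answer of the $p$th corrected step to $T$. Lemma 8 holds with $\eta$ arbitrarily small. So for every $\gamma<1$ and all large $p$,

$$z_p\ge\gamma\min\Big\{2\min_{p-N<q<p}z_q,\ \ 3\min_{p-N\le q<p}z_q\Big\},$$

where an empty minimum is infinite. Given $1<\rho'<\rho_N$, choose $\gamma$ with $2\gamma\ge(\rho')^{N-1}$ and $3\gamma\ge(\rho')^N$. Induction then gives $z_p\ge A(\rho')^p$ for some $A>0$ and all large $p$.

The first $k$ queries include $k-O(\sqrt k)$ corrected steps, and the error of the estimate is at most $Ch$. Taking $\rho<\rho'<\rho_N$ proves the theorem. $\square$

## 5. Concluding remarks and open problems

1. The drift plays no special role. Consider $dX=f_0\,dt+\sigma\,dW$ on $I$, with $X(0)=0$, $f_0\in L^2(I)$ and $\sigma>0$. After division by $\sigma$, the law of $X$ is equivalent to the one studied here, by the Cameron–Martin theorem. Theorems 1–3 therefore hold for least squares convex regression with prescribed boundary values in this white noise model.

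2. The theorems are asymptotic in $k$, for a fixed path and interval. They do not say how long it takes for the doubly exponential regime to begin. A bound on this time in terms of $c$ would be useful for simulating the invelope on long intervals.

3. Theorem 1 determines the order of convergence but not the constant. We do not know whether $2^{-p}\log e_{k+pN}$ converges as $p\to\infty$, or whether the knots are eventually renewed in a fixed cyclic order.

4. For fractional Brownian noise with Hurst index $\alpha$, the heuristic of Section 1 suggests replacing the exponents $2$ and $3$ by $1/\alpha$ and $1+1/\alpha$. We have not proved this. Our argument uses the fact that the covariance of $Z$ is the Green function $G$ of the least squares problem.

## 6. Appendix: two spline calculations

**Proof of Lemma 2.** Regard $K_t=K(t,\cdot)$ as an element of $L^2(I)$. Its derivative $\dot K_t$ with respect to $t$ vanishes at $\pm c$, has a jump at $t$, and is linear on each side of $t$. Let $R$ be the orthogonal projection onto the complement of the span of $K_{\tau_1},\dots,K_{\tau_N}$. Then $w_j(t)=\langle K_t,R\dot K_{\tau_j}\rangle$, and so

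$$M_{jj}=\|R\dot K_{\tau_j}\|_2^2>0 .$$

The inequality is strict because the functions $K_{\tau_l}$ are continuous and $\dot K_{\tau_j}$ is not.

The function $w_j$ is $C^1$ and piecewise cubic, and it vanishes on $T\cup\{-c,c\}$. Its second derivative vanishes at $\pm c$ and is continuous except at $\tau_j$. We use a classical recursion for such splines (Birkhoff and de Boor, 1964). A cubic $w$ that vanishes at $x$ and $x+\ell$ satisfies

$$\begin{pmatrix}w'(x+\ell)\\w''(x+\ell)\end{pmatrix}=-\begin{pmatrix}2&\ell/2\\6/\ell&2\end{pmatrix}\begin{pmatrix}w'(x)\\w''(x)\end{pmatrix}.$$

Start from $(w_j'(-c),0)$. The first entry is nonzero, since otherwise the recursion would give $M_{jj}=0$. The matrices have positive entries, so $w_j'$ and the left limit of $w_j''$ are nonzero at $\tau_1,\dots,\tau_j$. The same argument from the right endpoint treats $\tau_j,\dots,\tau_N$. Thus every $M_{ij}$ is nonzero, and both one-sided limits of $w_j''$ are nonzero at every knot.

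The statements on smoothness and rationality follow because $G$ is piecewise polynomial and $(G(\tau_i,\tau_j))$ is positive definite. If a knot adjacent to $0$ tends to $0$, then $w_j''(0)$ tends to one of the nonzero one-sided limits just found. So $w_j''(0)$ does not vanish identically.

Finally, let $p(t)$ be the squared distance of $K_t$ from the span of the $K_{\tau_l}$ with $l\ne j$. Then $L_j'(\tau_j)=p'(\tau_j)/(2p(\tau_j))$. The function $p$ vanishes at the two neighbors of $\tau_j$ in $T\cup\{-c,c\}$ and is positive between them. Hence $L_j'(\tau_j)$ does not vanish identically either. $\square$

**Proof of Lemma 3.** Let $\tilde a_j$ be the mass of $\tilde\mu$ within distance $h$ of $\tau_j$. Then

$$U=\sum_j(\tilde a_j-a_j)G(\cdot,\tau_j)+V,\qquad V=\sum_j\int_{|u-\tau_j|\le h}\{G(\cdot,u)-G(\cdot,\tau_j)\}\,d\tilde\mu(u).$$

The second derivatives of $G$ are Lipschitz, so $\|V\|_{C^2}\le Ch$. The inverse of $(G(\tau_i,\tau_j))$ is bounded on $\Omega_m$. Evaluating at the knots therefore gives $|\tilde a_j-a_j|\le C(h+b)$, and (i) follows.

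In case (ii), Taylor's formula gives

$$\Big|V-\sum_j\tilde a_jh_j\,\partial_2G(\cdot,\tau_j)\Big|_*\le Ch^2 .$$

For the second derivative at zero, we use that $\partial_1^2G(0,\cdot)=-K(0,\cdot)$ is linear near each knot. Now apply $1-\Pi$, note that $(1-\Pi)U=(1-\Pi)V$, and replace $\tilde a_j$ by $a_j$. This proves (ii).

For (iii), let $u$ be the given point near $\tau_j$, so that $U(u)=-D(u)$. By (2.4) and (i),

$$|U(\tau_j)|\le D(u)+h\|U'\|_\infty\le Ch^{3/2-\eta}+Ch(h+b).$$

Take the maximum over $j$ and absorb the term $Chb$. $\square$
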